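# Greed Localizes: The Long-Run Rate of Sampling Kaczmarz–Motzkin on Random Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sampling Kaczmarz–Motzkin (SKM) method solves $A\mathbf x=\mathbf b$ by projecting onto the most violated of $\beta$ sampled equations. On tall Gaussian systems it is about $2\log\beta$ times faster per iteration than Randomized Kaczmarz. This work asks whether that gain is universal among random matrices, and shows that it is not. For tall random sign matrices and every large fixed $\beta$, we determine the almost sure long-run gain. It is $4+(2+o(1))/\log\beta$, so a much larger sample gives slower convergence. The cause is that greedy selection concentrates the error on a single coordinate, even from a spread-out start. For any bounded symmetric entry distribution, we also show that the gain stays bounded for exponentially many iterations when the initial error has a dominant coordinate.

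## 1 Introduction

Row-action methods are a standard tool for consistent systems $A\mathbf x=\mathbf b$ with $A\in\mathbb R^{m\times n}$ and $m\gg n$. The Kaczmarz method selects a row $\mathbf a_i^\top$ and sets
$$\mathbf x_{k+1}=\mathbf x_k-\frac{\mathbf a_i^\top\mathbf x_k-b_i}{\|\mathbf a_i\|^2}\,\mathbf a_i .$$
We write $\mathbf e_k=\mathbf x_k-\mathbf x^*$ for the error and $\mathbf u_k=\mathbf e_k/\|\mathbf e_k\|$ for its direction. A *sign matrix* has independent uniform $\pm1$ entries.

In [12], the authors proved linear convergence of Randomized Kaczmarz (RK), which selects rows at random. In [2], the authors introduced SKM, which draws a uniform subset $\tau$ of $\beta$ rows and selects the one with the largest absolute residual. We allow any fixed rule for ties. The case $\beta=m$ is Motzkin's method.

In [6], Haddock and Ma showed that the benefit of the sample is governed by the *dynamic range* of the residual. They conjectured that it has order at most $\beta/\log\beta$ for Gaussian matrices, and remarked that other entry distributions can be treated similarly in high dimension. The central limit theorem supports this when the error is spread over many coordinates. However, the error is produced by the greedy rule itself. We ask: **what dynamic range do the iterates settle on, and does it depend on the distribution of the entries?**

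## 2 Previous Results

Let $f_A(\mathbf v)=\mathbb E_\tau\|A_\tau\mathbf v\|_\infty^2$. The dynamic range of [6] is
$$\gamma(\mathbf u)=\frac{\beta\|A\mathbf u\|^2}{m\,f_A(\mathbf u)} .$$
When the rows have length $\sqrt n$, a step multiplies the squared error by $1-f_A(\mathbf u_k)/n$ in expectation. We measure progress by the *gain*
$$R_k=\frac nk\log\frac{\|\mathbf e_0\|^2}{\|\mathbf e_k\|^2}.$$
On the matrices considered here, the mean-square rate of RK corresponds to gain $1$.

Throughout, **$\beta$ is fixed, $n\to\infty$, and $m/n\to\infty$**, arbitrarily slowly. The symbol $o(1)$ refers to this limit, and $o_\beta(1)$ refers to $\beta\to\infty$. We put $L=\log\beta$. For independent standard normals $g_1,\dots,g_\beta$, we put $\Lambda_\beta=\mathbb E\max_jg_j^2=(2+o_\beta(1))L$.

Gaussian estimates of the dynamic range appear in [7, 6, 14]. In [11], the authors obtain a logarithmic gain by applying a fresh Gaussian sketch at every step. Bounds based on the worst error direction, as in [2, 5, 10], certify only gain $1$ on sign matrices, because a coordinate vector has a flat residual. They do not say whether the iterates visit such directions.

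The closest work on universality is [4]. There the authors show, for a class of smooth losses, that online stochastic gradient descent follows its Gaussian limit for $O(n)$ steps from a spread-out start, and that this can fail from a coordinate-aligned start. Our main result concerns one fixed matrix, unlimited time, and essentially every start. In [1], the authors studied the normalized residual of matching pursuit as a dynamical system, and we adopt that viewpoint.

We first state a consequence of Theorem 1 and Proposition 1 below.

**Corollary 1.** *Let $\beta$ be sufficiently large and let $A$ be a sign matrix with $n$ odd. With probability $1-o(1)$ over $A$, the following holds for every $\mathbf e_0$ that is not a multiple of a row. Almost surely, SKM with sample size $\beta^2$ has a larger error than SKM with sample size $\beta$ at all sufficiently late iterations.*

| Entries | Initial error | Horizon | Gain |
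|---|---|---|---|
| Gaussian | any | any (mean square) | $\Lambda_\beta$ |
| signs | spread out | order $n$ | $\Lambda_\beta$ |
| signs, $n$ odd | not a multiple of a row | $k\to\infty$ | $4+(2+o_\beta(1))/L$ |
| symmetric, supremum $1$, variance $\sigma^2$ | one dominant coordinate | $n\ll k\le e^{cn}$ | at most $4/\sigma^2+\varepsilon$ |

*Table 1: Gains established in this work. The last two rows are for large $\beta$.*

## 3 Main Results

For $t>0$, let $G_t$ be the $g_j$ that maximizes $|1+tg_j|$, and let $G_0=\max_jg_j$. Define
$$\rho(t)=\frac{\mathbb E(1+tG_t)^2}{1+t^2},\qquad D(t)=t^2\,\mathbb EG_t^2-t^2\rho(t)-1 .$$

**Proposition 1.** *For large $\beta$, the function $D$ has a unique zero $t_\beta$ in $[0,1/2]$, where it changes from negative to positive. Moreover,*
$$t_\beta^2=\frac{1+o_\beta(1)}{2L},\qquad \rho_\beta:=\rho(t_\beta)=4+\frac{2+o_\beta(1)}{L}.$$

*Proof.* We have $G_t=G_0$ unless $\max g_j+\min g_j<-2/t$, in which case $G_t=\min g_j$. Hence $G_t^2$ is nondecreasing in $t$ and lies between $G_0^2$ and $\max g_j^2$. Thus $\mathbb EG_t^2=(2+o_\beta(1))L$ uniformly in $t$, and $\rho(t)\le(1+t\sqrt{\Lambda_\beta})^2$.

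It follows that $D(t)/t^2=\mathbb EG_t^2-\rho(t)-t^{-2}$ is positive on $[L^{-1/2},1/2]$. On $(0,L^{-1/2}]$ we have $\rho=O(1)$ and $\rho'=O(\sqrt L)$, while $(-t^{-2})'\ge2L^{3/2}$. So $D(t)/t^2$ increases strictly from $-\infty$ there. This gives uniqueness and the size of $t_\beta$.

Let $t=t_\beta$. Then
$$\mathbb P(G_t\ne G_0)\le\mathbb P(G_0<0)+\mathbb P(\min g_j<-2\sqrt L)\le2/\beta .$$
Since $\operatorname{Var}G_0\to0$ and $\mathbb E\max g_j^4=O(L^2)$, we get $\operatorname{Var}G_t\to0$. The equation $D(t)=0$ now gives $t\,\mathbb EG_t=1+t^2(\rho_\beta/2+o_\beta(1))$. Expanding $\mathbb E(1+tG_t)^2$ yields $(1+t^2)\rho_\beta=4+t^2(2\rho_\beta+o_\beta(1))$, which proves the last claim. ∎

Let $p(\mathbf v)\ge q(\mathbf v)$ denote the two largest absolute entries of $\mathbf v$, and put $p_\beta=(1+t_\beta^2)^{-1/2}$.

**Theorem 1.** *There is an absolute constant $\beta_0$ with the following property. Fix $\beta\ge\beta_0$ and $\varepsilon>0$, and let $A$ be a sign matrix with $n$ odd. With probability $1-o(1)$ over $A$, for every $\mathbf e_0$ that is not a multiple of a row, SKM almost surely satisfies*
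$$\limsup_{k\to\infty}|R_k-\rho_\beta|\le\varepsilon .$$
*Moreover, almost surely, outside a set of iterations of upper density at most $\varepsilon$,*
$$|\beta/\gamma(\mathbf u_k)-\rho_\beta|\le\varepsilon,\qquad|p(\mathbf u_k)-p_\beta|\le\varepsilon,\qquad q(\mathbf u_k)\le\varepsilon .$$

The mechanism is as follows. A greedily chosen sign vector usually shortens all large coordinates by the same amount. The gap between the two largest therefore survives while the norm decays, until one coordinate dominates. We show that entering this state is exponentially more likely than leaving it, using exponential drift arguments in the style of [8]. We then compute the equilibrium within it.

Inequalities below are asserted for $\beta$ sufficiently large and then $n$ sufficiently large, uniformly in the direction $\mathbf u$. In this section $c$ and $C$ denote positive absolute constants.

### 3.1 The selected row

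Let $\mu$ be the uniform measure on $\{\pm1\}^n$ and $\mu_A$ the empirical measure of the rows. Define $f$ like $f_A$, but with $\beta$ independent rows drawn from $\mu$. For a row $\mathbf a$ write $S=\langle\mathbf a,\mathbf u\rangle$, and let $Z=|S|$ for the selected row. One step from a unit vector $\mathbf u$ is
$$\mathbf v=\mathbf u-S\mathbf a/n,\qquad\mathbf u^+=\lambda\mathbf v,\qquad\lambda=(1-Z^2/n)^{-1/2}.$$
We write $\Delta V=n\,(V(\mathbf u^+)-V(\mathbf u))$, and $\mathbb E_{\mathbf u}$ for expectation over this step.

**Lemma 1.** *Fix $J$. On an event of probability $1-o(1)$, we have $\mu_A(Q)=\mu(Q)+o(1)$ uniformly over Boolean combinations $Q$ of $J$ halfspaces. On the same event, uniformly over unit $\mathbf u$,*
$$\|A\mathbf u\|^2/m=1+o(1),\qquad f_A(\mathbf u)=f(\mathbf u)+o(1),\qquad\mathbb E_{\mathbf u}Z^4=o(n).$$

*Proof.* The sets $Q$ have VC dimension $O_J(n)$, so the expected uniform deviation is $O_J(\sqrt{n/m})$. The singular values of $A$ are $\sqrt m+O(\sqrt n)$ with probability $1-o(1)$. See [13, Theorems 8.3.23 and 4.6.1].

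For fixed $K$, the first fact gives uniform convergence of the mean of $\min(S^2,K)$. It does the same for $\min(Z^2,K)$, since sampling with and without replacement differ by at most $\beta^2/m$ in total variation. Subtracting the truncated mean from $\|A\mathbf u\|^2/m$ and using Hoeffding's inequality gives
$$\mathbb E_{\mathbf u}(Z^2-K)_+\le\beta\int(S^2-K)_+\,d\mu_A\le4\beta e^{-K/2}+o(1).$$
Letting $K\to\infty$ and using $Z^2\le n$ proves the last two claims. ∎

We fix $A$ in this event. Every set of rows used below is defined by a number of halfspaces that depends only on $\beta$.

We use the local tail bound of Devroye and Lugosi [3], as stated in [9, Theorem 1.10]. If $\|\mathbf u\|=1$, $t\ge0$ and $\mu(S>t)=\pi>0$, then
$$\mu\big(S>t+C/\sqrt{\log(1/\pi)}\big)\le\pi/2.\tag{1}$$
Put
$$\eta=L^{-0.45},\qquad\zeta=L^{-0.4},\qquad\ell=\ell(\mathbf u)=\max\{t:\mu(|S|\ge t)\ge L/\beta\}.$$
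Call coordinate $i$ *large* if $|u_i|\ge\eta/2$. A row is *aligned* at $i$ if $Sa_iu_i>0$, and *opposed* if $Sa_iu_i<0$. It is *typical* if $\ell\le|S|<\ell+\eta$ and it is aligned at every large coordinate.

**Lemma 2.** *If $0<\|\mathbf u\|\le1$, then*
$$\mu(|S|\ge\ell+\eta)\le L^{-10}/\beta.\tag{2}$$
*If $\|\mathbf u\|=1$, then:*

*(a) $1/2\le\ell\le2\sqrt L$ and $\mathbb E_{\mathbf u}Z\le2\ell$.*

*(b) The typical rows have $\mu$-measure at least $(L-1)/\beta$. The selected row is typical with probability at least $1-L^{-7}$.*

*(c) If $z\ge\max(q,\eta)$, then $\ell\ge(1-p^2-z^2)/(4z)$.*

*Proof.* Since $\mu(S>\ell)\le L/\beta$, each advance by $C/\sqrt L$ beyond $\ell$ halves the tail, by (1). An advance by $\eta/2$ contains $cL^{0.05}$ of these, which proves (2).

The Paley–Zygmund inequality gives $\mu(S\ge1/2)\ge3/32$, and Hoeffding's inequality gives $\ell\le2\sqrt L$. By (2),
$$f(\mathbf u)\le(\ell+\eta)^2+L^{-8}+\beta\,\mathbb E_\mu[S^2;|S|>L]\le2\ell^2 .$$
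With Lemma 1, this proves (a).

Flipping an opposed large coordinate preserves $\mu$ and raises $|S|$ by at least $\eta$. There are at most $4L^{0.9}$ large coordinates. So by (2), the atypical rows with $|S|\ge\ell$ have measure at most $L^{-8}/\beta$. The sample misses $\{|S|\ge\ell\}$ with probability at most $e^{-L}+o(1)$, and (b) follows.

For (c), group the coordinates other than the largest into $N$ blocks with squared norms in $[z^2,2z^2]$, leaving less than $z^2$ unused. Then $(1-p^2-z^2)/(2z^2)\le N\le L^{0.9}$. With probability at least $\frac12(3/32)^N\ge L/\beta$, each block contributes at least $z/2$ to $S$ and the remaining coordinates contribute a nonnegative amount. Hence $\ell\ge Nz/2$. ∎

### 3.2 Staying localized

Define the gap $\Gamma=p-\max(q,\eta)$. Fix $\kappa,\theta\in(0,1/8]$.

**Lemma 3.** *(a) Every step has $\Delta\Gamma\ge-2Z$. If $\Gamma\ge4/\sqrt n$, then $\Delta\Gamma\ge Z^2\Gamma/4-2Z\ge-4/\Gamma$.*

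*(b) Suppose that $q\ge2\eta$ or $\zeta\le\Gamma\le1-\theta$. Then a typical row gives $\Delta\Gamma\ge\Gamma/8$.*

*(c) If $\Gamma(\mathbf u)\ge\kappa$, then $U=e^{-n\Gamma}$ satisfies*
$$\mathbb E_{\mathbf u}U(\mathbf u^+)\le e^{-\kappa/9}U(\mathbf u)+e^{5-n(1-\theta)}.\tag{3}$$

*Proof.* Each coordinate moves by $Z/n\le n^{-1/2}$, so $\Gamma(\mathbf v)\ge\Gamma(\mathbf u)-2Z/n$. Also $\Gamma(\lambda\mathbf v)\ge\max\{\Gamma(\mathbf v),\lambda\Gamma(\mathbf v)\}$ and $\lambda\ge1+Z^2/(2n)$. This proves (a).

If $q\ge2\eta$, a typical row shortens every large coordinate by $Z/n$, and the others stay below $\eta$. Hence $\Gamma(\mathbf v)=\Gamma(\mathbf u)\ge0$ and $\Delta\Gamma\ge Z^2\Gamma/2\ge\Gamma/8$. If $q<2\eta$ and $\zeta\le\Gamma\le1-\theta$, then Lemma 2(c) with $z=2\eta$ gives $Z\ge\theta/(20\eta)$. So $Z\Gamma\ge16$, and (a) gives $\Delta\Gamma\ge2Z\ge1$. This proves (b).

If $\kappa\le\Gamma\le1-\theta$, then
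$$\mathbb E_{\mathbf u}e^{-\Delta\Gamma}\le e^{-\kappa/8}+L^{-7}e^{4/\kappa}\le e^{-\kappa/9}.$$
If $\Gamma>1-\theta$, then $\Delta\Gamma\ge-5$. This proves (c). ∎

### 3.3 Becoming localized

Let $n$ be odd, so that any two rows have inner product at least $1$ in absolute value. After the first step, $\mathbf u$ is orthogonal to the previous row. Bessel's inequality then gives
$$1-Z^2/n\ge n^{-2}.\tag{4}$$
So an error that does not start as a multiple of a row never becomes one, and never vanishes.

**Lemma 4.** *From any such start, the expected time to reach $\{\Gamma>1-\theta\}$ is at most $\exp(8nL^{-0.1})$.*

*Proof.* The difficulty is to create a gap when there is none. We do this with rows that are opposed at the largest coordinate, but win the selection through their correlation with the tiny coordinates.

*A potential.* Set $\delta=e^{-L^2}$, $b_0=1/(4000L)$ and $\nu=L^{-1.2}$. The mass in the tiny coordinates is measured by
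$$B(\mathbf u)=\sum_i\phi(u_i),\qquad\phi(t)=\frac{\delta^4t^2}{\delta^4+t^2},\qquad\widetilde B=\min(B,2b_0).$$
Let $W=\psi(\Gamma)+L^{0.8}\widetilde B$, where
$$\psi(t)=L^{-0.1}t+L^{0.3}\min(t,2\zeta)+L^{1.1}\min(t_+,2\nu).$$
The function $\psi$ is increasing and $2L^{1.1}$-Lipschitz. Since $-\eta\le\Gamma\le1-\eta$, we have $\sup W-\inf W\le7L^{-0.1}$. We claim that
$$\mathbb E_{\mathbf u}e^{\Delta W}\ge1+L^{-2}\qquad\text{whenever }\Gamma\le1-\theta.\tag{5}$$

*The change in $B$.* Let $H=|\langle\mathbf a,\nabla B(\mathbf u)\rangle|$. Since $(\phi')^2\le4\phi$, we have $\|\nabla B\|^2\le4B\le4$. The function $\phi''$ is bounded and continuous with $\phi''(0)=2$, and all but $\sqrt n$ coordinates of $\mathbf u$ are at most $n^{-1/4}$ in size. Normalization does not decrease $B$. So Taylor's theorem gives
$$\Delta B\ge Z^2/2-ZH\qquad\text{if }Z\le L.\tag{6}$$
If $B>3b_0$, such a step has $\Delta\widetilde B=0$, because $H\le2\sqrt n$. If $B\le3b_0$, Hoeffding's inequality gives
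$$\mu(H>h)\le2\exp\big(-h^2/(24b_0)\big).\tag{7}$$

Let $\mathcal T$ be the event that the selected row is typical and, when $B\le3b_0$, has $H\le1/8$. By Lemma 2(b) and (7), $\mathbb P(\mathcal T)\ge1-L^{-6}$. On $\mathcal T$ we have $\Delta\widetilde B\ge0$, and $\Delta\widetilde B\ge Z^2/4$ if $B<b_0$.

*Cases in which typical rows suffice.* Call $\mathbf u$ *tied* if $q\ge2\eta$ and $\Gamma<\nu$. Call it *spread* if $q<2\eta$ and $\Gamma<\zeta$. A spread vector has $p\le2\zeta$, so $\ell\ge L^{0.45}/9$ by Lemma 2(c). On $\mathcal T$, Lemma 3 gives the following bounds.

- If $\mathbf u$ is neither tied nor spread, then $\Delta W\ge L^{-0.1}\nu/8=L^{-1.3}/8$.
- If it is tied and $B<b_0$, then $\Delta W\ge L^{0.8}/16$.
- If it is spread and $B<b_0$, then $\Delta W\ge L^{0.8}Z^2/4-4L^{1.1}Z\ge1$.

Each bound implies (5).

*The remaining cases.* Suppose $\mathbf u$ is tied or spread, and $B\ge b_0$. We may assume $u_1=p$. Let $\mathcal F$ be the set of rows that are opposed at coordinate $1$, are aligned at all other large coordinates, and satisfy $\ell+\eta\le|S|\le L$. When $B\le3b_0$, we also require $H\le L^{0.1}$. We show that
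$$\mu(\mathcal F)\ge\beta^{-1}e^{-CL(p+\eta)}.\tag{8}$$

Let $I=\{i\ne1:|u_i|\le\delta\}$ and $s^2=\sum_{i\in I}u_i^2$. Since $\phi(t)\le\min(t^2,\delta^4)$, we have $s^2\ge B-2\delta^2\ge b_0/2$. Write $S=a_1p+X+Y$ with $Y=\sum_{i\in I}a_iu_i$. Let $E$ be the event that $a_iu_i>0$ for all large $i\ne1$. Under $\mu$, the variables $a_1$, $Y$ and $(X,\mathbf 1_E)$ are independent. The typical rows with $S>0$ show that
$$\mu(E,\ X+Y\ge\ell-p)\ge2/\beta .$$
By the Berry–Esseen theorem, replacing $Y$ with $sg$, for an independent standard normal $g$, changes such a probability by at most $\delta/s$. Hence
$$\mathbb P(E,\ X+sg\ge\ell-p,\ g\le2\sqrt L)\ge1/\beta .$$
Translate $g$ by $\omega=(2p+\eta)/s\le C\sqrt L(p+\eta)$. On $\{g\le2\sqrt L\}$ this multiplies its density by at least $\exp(-2\sqrt L\,\omega-\omega^2/2)$. Therefore
$$\mathbb P(E,\ X+sg\ge\ell+p+\eta)\ge\beta^{-1}e^{-CL(p+\eta)}.$$
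Now return to $Y$, impose $a_1=-1$, and discard the rows that violate the upper bounds on $|S|$ and $H$. This costs a factor $1/2$ and, by (7) and Hoeffding's inequality, an additive $O(e^{-cL^{1.2}})$. This proves (8).

By (2) and Lemma 1, the selected row lies in $\mathcal F$ with probability at least $\frac12e^{-CL(p+\eta)}$. Such a row lengthens coordinate $1$ by $Z/n$ without increasing $\max(q,\eta)$ before normalization. So $\Delta\Gamma\ge Z$, and (6) gives the following bounds.

- If $\mathbf u$ is spread, then with probability at least $e^{-CL^{0.6}}$ we have $\Delta W\ge L^{0.3}Z\ge L^{0.75}/9$.
- If $\mathbf u$ is tied, then with probability at least $e^{-CL}$ we have $\Delta W\ge(L^{1.1}-L^{0.9})Z\ge L^{1.1}/4$.

Each bound implies (5), which proves the claim.

*The hitting time.* Let $T$ be the hitting time of $\{\Gamma>1-\theta\}$. By (5), the process $e^{nW(\mathbf u_k)}(1+L^{-2})^{-k}$ stopped at $T$ is a submartingale. Thus
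$$e^{-7nL^{-0.1}}\le\mathbb P(T\le n^2)+(1+L^{-2})^{-n^2}.$$
This holds from every start, so $\mathbb ET\le2n^2e^{7nL^{-0.1}}$. ∎

### 3.4 The localized equilibrium

From now on in this section, take $\kappa=1/8$ and $\theta=1/4000$. Let $\mathbf d=\mathbb E_{\mathbf u}[S\mathbf a]$, where $\mathbf a$ is the selected row. Under any tie rule, $2\mathbf d$ is a subgradient of the convex function $f_A$ at $\mathbf u$. So if $\mathbf u'$ is $\mathbf u$ with coordinate $i$ set to zero, then
$$2u_id_i\ge f(\mathbf u)-f(\mathbf u')-o(1).\tag{9}$$

**Lemma 5.** *If $|u_i|\le2\theta$, then $u_id_i\ge5\ell u_i^2-o(1)$.*

*Proof.* Assume $t=|u_i|>0$, and note that $\ell':=\ell(\mathbf u')\ge\ell-t\ge\ell/2$. Let $X_1\ge\dots\ge X_\beta$ be the sorted absolute residuals of $\beta$ independent rows at $\mathbf u'$. Then $f(\mathbf u)=\mathbb E\max_j(X_j+t\xi_j)^2$ for independent signs $\xi_j$.

The term $j=1$ has mean $f(\mathbf u')+t^2$. Let $\mathcal G=\{X_2\ge\ell',\ X_1-X_2\le t\}$. On $\mathcal G\cap\{\xi_1=-1,\xi_2=1\}$, the term $j=2$ exceeds the first by $(X_1+X_2)(2t-X_1+X_2)\ge\ell t$. Hence
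$$f(\mathbf u)-f(\mathbf u')\ge\ell t\,\mathbb P(\mathcal G)/4 .$$

Generate the residuals by applying their quantile function to independent uniform variables. With probability at least $1/6$, exactly two of these variables exceed $1-1/\beta$. Given which two, the corresponding residuals are independent and identically distributed. By (2), each lies in $[\ell',\ell'+\eta)$ with probability at least $1/2$.

Cut this interval into $\lceil\eta/t\rceil\le4\theta/t$ pieces of length at most $t$. By Cauchy–Schwarz, both residuals lie in the same piece with probability at least $t/(16\theta)$. So $\mathbb P(\mathcal G)\ge t/(96\theta)$, and (9) gives $u_id_i\ge\ell t^2/(768\theta)-o(1)$. ∎

*Proof of Theorem 1.* Let $\mathcal C=\{\Gamma\ge1-2\theta\}$.

*Step 1: almost all iterates lie in $\mathcal C$.* Start with $\Gamma>1-\theta$. By (3) and optional stopping, the probability of leaving $\mathcal C$ within $N$ steps is at most $(1+e^5N)e^{-\theta n}$.

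Divide time into blocks of length $N=\lceil e^{\theta n/2}\rceil$. By Lemma 4, given the past, the expected fraction of a block spent outside $\mathcal C$ is at most
$$e^{8nL^{-0.1}}/N+(1+e^5N)e^{-\theta n}\le e^{-\theta n/4}.$$
By the strong law for bounded martingale differences, the times outside $\mathcal C$ almost surely have upper density at most $e^{-\theta n/4}$. They therefore contribute $o(1)$ to the long-run average of any quantity bounded by a polynomial in $n$.

The same strong law gives, for bounded $V$,
$$\frac1k\sum_{j<k}\mathbb E_{\mathbf u_j}\Delta V\longrightarrow0\quad\text{almost surely}.\tag{10}$$

*Step 2: the other coordinates become small.* Let $V_1=\|\mathbf u\|_4^4/p^4-1\in[0,n]$. Take $\mathbf u\in\mathcal C$ with, say, $u_1=p$. Coordinate $1$ is still the largest after a step, and $V_1$ is scale invariant. Expanding $V_1(\mathbf v)$ and applying Lemmas 5 and 2(a) gives
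$$\mathbb E_{\mathbf u}\Delta V_1=-\frac4{p^4}\sum_{i\ne1}u_i^3d_i+\frac{4d_1}pV_1+o(1)\le(-20+9)\ell V_1+o(1)\le-V_1+o(1).$$
By (10) and Step 1, the upper long-run average of $V_1$ is $o(1)$. Since $q^4\le V_1$, there is a sequence $\varepsilon_n\to0$ such that the times outside $\mathcal C_*=\mathcal C\cap\{q\le\varepsilon_n\}$ have upper density $o(1)$.

*Step 3: the largest coordinate settles.* On $\mathcal C_*$, put $s=\sqrt{1-p^2}$ and $t=s/p\le1/2$. By Lemma 1, the central limit theorem and Hoeffding's inequality,
$$f_A(z,u_2,\dots,u_n)=\mathbb E\max_j(z+sg_j)^2+o(1)\quad\text{uniformly for }|z|\le2.\tag{11}$$
In particular, $f_A(\mathbf u)=\rho(t)+o(1)$. The expectation in (11) has $z$-derivative $2(z+s\,\mathbb EG_{s/z})$, which is continuous for $z>0$ and $s\ge0$. A subgradient lies between left and right difference quotients, so $d_1=p(1+t\,\mathbb EG_t)+o(1)$.

Throughout $\mathcal C$ we have $Z\le1+\sqrt{n(1-p^2)}\le\sqrt{n/2}$. Hence
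$$\Delta p=pZ^2/2-Sa_1+O\big((1+Z^4)/n\big),\qquad|\Delta p|\le C(1+Z^2).$$
On $\mathcal C_*$, Lemma 1 now gives
$$\mathbb E_{\mathbf u}\Delta p=\tfrac p2\big(\rho(t)-2-2t\,\mathbb EG_t\big)+o(1)=\tfrac p2D(t)+o(1).$$
For $V_2=(p-p_\beta)^2$, it follows that
$$\mathbb E_{\mathbf u}\Delta V_2=p\,(p-p_\beta)D(t)+o(1)\quad\text{on }\mathcal C_* .$$
By Proposition 1, the main term is a continuous function of $p$ that is negative except at $p_\beta$. On the rest of $\mathcal C$, this drift is bounded independently of $n$. So (10) forces $p(\mathbf u_k)=p_\beta+o(1)$ outside a set of upper density $o(1)$. At the remaining times in $\mathcal C_*$, both $f_A(\mathbf u_k)$ and $\beta/\gamma(\mathbf u_k)$ equal $\rho_\beta+o(1)$.

*Step 4: the rate.* The gain $R_k$ is the average of $r=-n\log(1-Z^2/n)$ over the first $k$ steps. By (4), $r\le2n\log n$ after the first step. On $\mathcal C$ we have $Z^2\le r\le Z^2+Z^4/n$, so $\mathbb E_{\mathbf u}r=f_A(\mathbf u)+o(1)$, which is bounded independently of $n$. The martingale strong law and Steps 1–3 finish the proof. ∎

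**Remark 1 (Larger samples).** Proposition 1 gives $\rho_\beta-\rho_{\beta^2}=(1+o_\beta(1))/L>0$. Applying Theorem 1 to both sample sizes proves Corollary 1.

**Remark 2 (Bounds in expectation).** Theorem 1 implies $\liminf_k\frac nk\log\mathbb E\|\mathbf e_k\|^2\ge-\rho_\beta-\varepsilon$. So no mean-square analysis can prove a long-run gain that grows with $\beta$ on these matrices.

**Remark 3 (Parity).** Oddness of $n$ is used only for (4). Some such condition is needed when $m$ is unrestricted. If $A$ contains $\beta$ copies of a Hadamard matrix, then SKM almost surely terminates.

## 4 Analysis of Other Matrices and Horizons

### 4.1 Gaussian Matrices

The Gaussian comparison is routine. It confirms the conjecture of [6] in our regime.

**Proposition 2.** *Let $A$ be Gaussian, with rows rescaled to length $\sqrt n$, and fix any $\beta$. With probability $1-o(1)$, we have $\gamma(\mathbf u)=\beta/\Lambda_\beta+o(1)$ for all $\mathbf u$. Moreover, uniformly in $k$ and $\mathbf e_0$,*
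$$\mathbb E\|\mathbf e_k\|^2=\big(1-(\Lambda_\beta+o(1))/n\big)^k\|\mathbf e_0\|^2 .$$

*Proof.* The rows are independent, isotropic and subgaussian, so the proof of Lemma 1 applies. By rotation invariance, the law of $S$ does not depend on $\mathbf u$ and tends to the standard normal law. Hence $f_A=\Lambda_\beta+o(1)$ on the whole sphere. ∎

### 4.2 Sign Matrices over Finite Horizons

From a spread-out start, sign matrices initially behave like Gaussian ones, in line with [4]. Thus the limits $k/n\to\infty$ and $n\to\infty$ do not commute. When the initial error has a dominant coordinate, the slowdown appears within $O(n)$ steps. Neither statement needs $n$ odd.

**Theorem 2.** *With probability $1-o(1)$, a sign matrix has the following properties.*

*(a) Fix any $\beta$ and $K>0$. If $\|\mathbf u_0\|_\infty=o(1)$, then $R_{\lfloor Kn\rfloor}\to\Lambda_\beta$ in probability.*

*(b) Fix $\kappa,\varepsilon>0$ and $\beta\ge\beta_0(\kappa,\varepsilon)$. If $p(\mathbf u_0)-q(\mathbf u_0)\ge3\kappa$, then with probability at least $1-e^{-cn}$,*
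$$\|\mathbf e_k\|^2\ge c\,e^{-(4+\varepsilon)k/n}\|\mathbf e_0\|^2\qquad\text{for all }k\le e^{cn},$$
*where $c>0$ depends only on $\kappa$ and $\varepsilon$.*

*Proof.* (a) Let $\|\mathbf e_0\|=1$. Jensen's inequality gives $f(\mathbf u)\ge f(\mathbf u')$ in (9), so $u_id_i\ge-o(1)$ for every $i$. Hence
$$\mathbb E_{\mathbf u}\|\mathbf v\|_4^4\le\|\mathbf u\|_4^4-\frac4n\sum_iu_i^3d_i+\frac{11f_A(\mathbf u)}{n^2}\le\|\mathbf u\|_4^4+o(1/n).$$
So $\mathbb E\|\mathbf e_k\|_4^4=o(1)$ uniformly for $k\le Kn$. Lemma 1 and the central limit theorem then give $\mathbb E\big|f_A(\mathbf e_k)-\Lambda_\beta\|\mathbf e_k\|^2\big|=o(1)$.

Over this horizon, the martingale $\|\mathbf e_k\|^2+\frac1n\sum_{j<k}f_A(\mathbf e_j)$ has variance $o(1)$, because $\mathbb E_{\mathbf u}Z^4=o(n)$. Doob's and Gronwall's inequalities give $\|\mathbf e_{\lfloor Kn\rfloor}\|^2\to e^{-\Lambda_\beta K}$ in probability.

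(b) Assume $\kappa\le1/8$, and choose $\theta\le1/8$ with $4(1-2\theta)^{-2}<4+\varepsilon$. We have $\Gamma(\mathbf u_0)\ge2\kappa$. Let $T$ be the first time that $\Gamma<\kappa$. By (3),
$$\mathbb P(T\le N)\le e^{-\kappa n}+Ne^{5-n(1-\theta-\kappa)},\qquad\mathbb E[U(\mathbf u_k);k<T]\le e^{-\kappa k/9}+C_\kappa e^{-n(1-\theta)}.$$
Apply Markov's inequality and a union bound. With probability at least $1-e^{-cn}$, every $k\le e^{cn}$ has $p(\mathbf u_k)\ge\kappa$, and those with $k\ge9n/\kappa$ have $p(\mathbf u_k)\ge1-2\theta$.

Every step satisfies $p(\mathbf u^+)\ge\lambda(p-Z/n)$. Since $r\ge Z^2$, for $p\ge\kappa$ this gives
$$\Delta\log p\ge\frac r2-(1+o(1))\frac Zp\ge\frac r4-\frac{1+o(1)}{p^2}.\tag{12}$$
Summing over the steps yields
$$n\log\frac{\|\mathbf e_0\|^2}{\|\mathbf e_k\|^2}\le4n\log\frac1\kappa+(4+o(1))\sum_{j<k}p(\mathbf u_j)^{-2}\le C_\kappa n+(4+\varepsilon)k .\qquad∎$$

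### 4.3 Matrices with Bounded Entries

The slowdown also occurs for continuous distributions. For entries uniform on $[-1,1]$, the constant below is $12$.

**Theorem 3.** *Let the entries of $A$ be independent copies of a symmetric variable with essential supremum $1$ and variance $\sigma^2$. Assume also that $\log m=o(n)$. Then Theorem 2(b) holds with $4/\sigma^2$ in place of $4$, and with $\beta_0$ and $c$ depending also on the distribution.*

*Proof.* Let $\mu$ be the law of a row. With probability $1-o(1)$, all rows have $\|\mathbf a\|^2=(1+o(1))\sigma^2n$, and the first assertion of Lemma 1 holds.

We replace (1) with [9, Theorem 1.12], which states the following. Let $Y$ be a sum of independent symmetric variables bounded by numbers $w_i$ with $\sum w_i^2\le1$. If $t\ge0$, $\mathbb P(Y>t)=\pi>0$ and $\alpha\in(0,1)$, then
$$\mathbb P\Big(Y>t+C\max_iw_i+C\log(2/\alpha)\big/\sqrt{\log(1/\pi)}\Big)\le\alpha\pi .$$

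We deduce that for all $h>0$ and $\alpha\in(0,1)$ there is $\pi_0>0$ such that, for every unit $\mathbf u$,
$$\mu(S>t)\le\pi_0\quad\Longrightarrow\quad\mu(S>t+2h)\le\alpha\,\mu(S>t).\tag{13}$$
Write $S=X+Y$, where $X$ comes from the $J$ largest coordinates, and let $x^*$ be the essential supremum of $X$. Then $\mu(X>x^*-h)\ge\pi_1$ for some $\pi_1(J,h)>0$. By independence, $\mu(Y>t+h-x)\le\pi_0/\pi_1$ for every $x\le x^*$. If this ratio is below $1/2$, symmetry forces $t+h-x\ge0$. The summands of $Y$ are bounded by $J^{-1/2}$. Choose $J$ large and then $\pi_0$ small, apply the quoted theorem to $Y$, and average over $X$. This proves (13).

Now let $\eta$ be a small constant depending on $\kappa$, $\theta$ and $\sigma$. Define $\ell$ at level $K/\beta$ for a large constant $K$. Call a row typical if $|S|\ge\ell$ and $\operatorname{sgn}(Su_i)a_i\ge1-\eta$ at every large coordinate.

Suppose a row with $|S|\ge\ell$ fails this condition at $i$. Resampling $a_i$ raises $|S|$ by more than $\eta^2/4$ with probability at least $\pi_2=\mu(a_1>1-\eta/2)>0$. Apply (13) with $h=\eta^2/8$. For large $\beta$, the selected row is then typical except with probability
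$$e^{-K}+\frac{4\alpha K}{\eta^2\pi_2}+o(1).$$
This can be made arbitrarily small by choosing $K$ and then $\alpha$.

The Paley–Zygmund arguments of Lemma 2 give the same lower bounds on $\ell$, multiplied by $\sigma$. Each coordinate moves by at most $Z/\|\mathbf a\|^2$. So for $\Gamma\ge\kappa$, every step has
$$\Delta\Gamma\ge\frac n{\|\mathbf a\|^2}\big(Z^2\Gamma/4-2Z\big)\ge-\frac5{\sigma^2\Gamma}.$$
For a typical row with $q\ge2\eta$, the term $2Z$ improves to $\eta Z$, and $Z\ge\sigma/2$. For a typical row with $q<2\eta$ and $\Gamma\le1-\theta$, we have $Z\ge\sigma\theta/(20\eta)$. In both cases $\Delta\Gamma\ge\kappa/40$ when $\eta$ is small.

These bounds give (3) with different constants. Inequality (12) holds with $r=-n\log(1-Z^2/\|\mathbf a\|^2)$ and with $\sigma^2p^2$ in place of $p^2$ in its final term. The proof of Theorem 2(b) now applies. ∎

## 5 Conclusion

The long-run dynamic range of SKM depends on the distribution of the entries. On Gaussian matrices the gain grows like $2\log\beta$. On sign matrices the method concentrates its own error on one coordinate, and the gain tends to $4$ from above.

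These results are asymptotic. The threshold $\beta_0$ produced by the proof is very large, and our bound on the time to localize from a spread-out start is exponential in $n$. It remains open to find the smallest sample size at which localization occurs, to determine the true localization time, and to treat Motzkin's method.
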